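# The Nelder–Mead algorithm with random grid restrainment has polynomial expected complexity on smooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the expected number of iterations of the Nelder–Mead algorithm in $\mathbb R^n$ under an arbitrarily small random perturbation. The search direction is computed from a copy of the worst vertex, restrained to a randomly shifted grid. The grid spacing is $\eta$ times the size of the simplex, where $0<\eta\le 1/(2\sqrt n)$. The standard coefficients, acceptance tests and shrink step are kept. There is no reshaping, polling, restart or sufficient descent condition.

Let the objective have an $L$-Lipschitz gradient and put $K=n^4\eta^{-6}\log(n/\eta)$. Up to an additive term that is logarithmic in the initial size of the simplex and independent of its shape, accuracy $\varepsilon$ is reached in an expected $O(K(L/\mu)\log(1/\varepsilon))$ iterations on $\mu$-strongly convex functions. The bound is $O(KLR^2/\varepsilon)$ on convex functions whose initial level set lies within distance $R$ of the minimizers. On quasiconvex functions that are bounded below, a gradient of norm less than $\varepsilon$ is found with a bound of order $\varepsilon^{-2}$. Without convexity we obtain a polynomial bound of order $\varepsilon^{-6}$, provided that the initial level set is bounded and the grid spacing is capped at a small multiple of $\varepsilon/(KL)$. If the grid is anchored at the best vertex instead of being shifted at random, the algorithm can fail on a smooth strongly convex function of two variables for every small $\eta$.

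*MSC:* 65K05; 90C56; 90C60

*Keywords:* Unconstrained minimization; Direct search; Grid restrainment; Simplex; Smoothed complexity

## 1. Introduction

The Nelder–Mead (NM) algorithm [15] is among the most widely used methods for solving

$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x) \tag{1}$$

without derivatives, yet little has been proved in its favor. It converges on strictly convex functions of one variable with bounded level sets [13]. In two variables, the version without expansions converges if $f$ has a continuous positive definite Hessian and bounded level sets [12]. Conditions for the convergence of the sequence of simplices are given in [9]. McKinnon [14] showed that the limit can be nonstationary even when $f$ is smooth and strongly convex.

Convergent variants therefore add safeguards. Kelley [11], Tseng [18], and Price, Coope and Byatt [16] rely on sufficient descent, together with restarts or control of the simplex shape. Bűrmen, Puhan and Tuma [3] replaced sufficient descent by restraining the trial points to a grid. Bűrmen and Tuma [4] extended this idea to general partitions and piecewise-constant approximations of $f$. Both grid-based variants still reshape the simplex and poll a positive spanning set, and their proofs of stationarity rest on that poll. This raises the question whether grid restrainment can do the work alone.

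A second question concerns cost. Complexity bounds are known for directional direct search with sufficient descent [19,7]. Cao, Hu and Wang [5] obtained bounds for a method that moves a regular simplex, and remarked that none were known for the NM algorithm or its variants. We know of no complexity bound for a method that keeps the NM moves and tests and adds no safeguard.

We address both questions. Restraining one point per iteration to a grid with a random origin, however fine relative to the simplex, gives the NM algorithm polynomial expected complexity on convex and quasiconvex functions with Lipschitz gradient (Theorems 12 and 13). The dependence on the accuracy and on the condition number is that of the standard bounds for gradient descent. The initial simplex may even be degenerate. A weaker polynomial bound holds for nonconvex functions with Lipschitz gradient and bounded initial level set, if the grid spacing is capped according to the required accuracy (Theorem 14).

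The closest earlier algorithm is that of Fajfar, Bűrmen and Puhan [8]. They perturb the centroid at random and report much better numerical performance in high dimensions. The idea of randomizing the NM search direction is theirs, although our perturbation is different. Asking for a bound that is polynomial in the dimension and in the inverse size of a perturbation follows the smoothed analysis of Spielman and Teng [17]. That analysis, like its recent counterpart for gradient and Newton methods [6], perturbs the problem. Here the problem is fixed and the iteration is perturbed. Our potential function penalizes simplices that are too small or too large, an idea taken from the drift analysis of evolution strategies [1].

The main difficulty is to prevent the simplex from collapsing at a nonstationary point. On a linear function an exact reflection preserves the spread of the function values at the vertices. We show that a symmetric error in the search direction increases the logarithm of this spread in expectation, whatever the shape of the simplex and in spite of the contractions that the error provokes. Small simplices therefore recover. For large simplices the same error makes an accepted step with very small descent improbable, which takes the place of a sufficient descent test.

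Section 2 collects the estimates on random grids and proves the inequality for linear functions. Section 3 states the algorithm, derives the complexity bounds, and gives an example of failure with a deterministic grid origin. Section 4 concludes.

*Notation.* Vectors are set in bold and $\|\cdot\|$ is the Euclidean norm. Superscripts label vertices and subscripts label iterations. We write $\log$ for the natural logarithm, $\log^+t=\max(0,\log t)$, and $\log_2^+t=\max(0,\log_2 t)$. The letter $C$ denotes positive absolute constants that may differ between occurrences. Throughout, $a=n/(n+1)\in[1/2,1)$.

## 2. Background

**Definition 1.** For $h>0$ and $\mathbf z\in\mathbb R^n$, the grid-restrainment operator $\mathcal R_{\mathbf z,h}$ maps every box $\mathbf y+[-h/2,h/2)^n$ with $\mathbf y\in\mathbf z+h\mathbb Z^n$ to its center $\mathbf y$. The restrainment is *random* if the origin $\mathbf z$ is uniformly distributed on $[0,h)^n$.

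Under random restrainment the error $\boldsymbol\xi=\mathbf x-\mathcal R_{\mathbf z,h}(\mathbf x)$ is uniformly distributed on $[-h/2,h/2)^n$ for every fixed $\mathbf x$. This is the principle of subtractive dithering [10].

**Lemma 2.** *Let $\mathbf g\ne\mathbf 0$ and $s=\|\mathbf g\|h$. Then $\zeta=\mathbf g^{\mathrm T}\boldsymbol\xi$ has a compactly supported even density that is nonincreasing on $[0,\infty)$ and bounded by $\sqrt2/s$.*

**Proof.** The density is even by symmetry. It is log-concave, being a convolution of uniform densities, and hence nonincreasing on $[0,\infty)$. The bound is Ball's theorem [2], which states that every hyperplane section of the unit cube has $(n-1)$-dimensional volume at most $\sqrt2$. □

**Lemma 3.** *Let $\nabla f$ be $L$-Lipschitz and let $0<b\le\varepsilon/(4nL)$. If $\mathbf y$ is uniformly distributed on an axis-parallel cube with side at least $b$, then for every interval $J$*

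$$\mathbb P\big(f(\mathbf y)\in J,\ \|\nabla f(\mathbf y)\|\ge\varepsilon\big)\le \frac{2\sqrt n\,|J|}{\varepsilon b}.$$

**Proof.** Divide the cube into congruent subcubes with side between $b$ and $2b$. It suffices to prove the bound conditionally on each subcube that contains a point where $\|\nabla f\|\ge\varepsilon$. At that point some partial derivative $\partial_jf$ has absolute value at least $\varepsilon/\sqrt n$. It varies over the subcube by at most $2bL\sqrt n\le\varepsilon/(2\sqrt n)$. On every segment of the subcube parallel to the $j$th axis, $f$ is therefore monotone with slope at least $\varepsilon/(2\sqrt n)$ in absolute value. The part of the segment where $f\in J$ has length at most $2\sqrt n|J|/\varepsilon$. Apply Fubini's theorem. □

**Definition 4.** The *spread* of finitely many points $\mathbf y^i$ of a Euclidean space, with centroid $\bar{\mathbf y}$, is $(\sum_i\|\mathbf y^i-\bar{\mathbf y}\|^2)^{1/2}$.

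The spread is a seminorm of the tuple $(\mathbf y^i)$ and does not exceed $(\sum_i\|\mathbf y^i\|^2)^{1/2}$. The distance between any two of the points is at most $\sqrt2$ times the spread.

**Lemma 5.** *If $n$ points have centroid $\mathbf c$ and spread $\sigma$, then adding the point $\mathbf c+\mathbf v$ gives spread $(\sigma^2+a\|\mathbf v\|^2)^{1/2}$.*

**Proof.** The squared distances of the $n+1$ points from $\mathbf c$ sum to $\sigma^2+\|\mathbf v\|^2$. Their centroid is $\mathbf c+\mathbf v/(n+1)$, and measuring from it lowers the sum by $\|\mathbf v\|^2/(n+1)$. □

Now consider real numbers $f^0\le\dots\le f^n$ with spread $\omega$. Let $m$ and $\hat\omega$ be the mean and the spread of $f^0,\dots,f^{n-1}$, and put

$$p=f^n-m,\qquad q=m-f^0.$$

Then $\omega^2=\hat\omega^2+ap^2$. Define

$$\kappa(r)=\begin{cases}2,& r<-q,\\ 1,& -q\le r<0,\\ 1/2,& r\ge0,\end{cases}\qquad\quad Y(\zeta)=\big(\hat\omega^2+a\,\kappa(\zeta-p)^2(\zeta-p)^2\big)^{1/2}. \tag{2}$$

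We shall see that $Y(\zeta)$ is a lower bound for the spread of the values after one NM iteration on a linear function, when the value at the reflection point is displaced by $\zeta$. The three values of $\kappa$ correspond to expansion, reflection and contraction. The next lemma is the core of the analysis.

**Lemma 6.** *Let $\zeta$ have a density as in Lemma 2, let $0<\eta\le1$, and put $\beta=\eta^2/(2^{15}n)$. Then*

*(a) $\mathbb E\log Y(\zeta)\ge\log(s/24)$;*

*(b) if $0<\omega\le 2s/\eta$, then $\mathbb E\log Y(\zeta)\ge\log\omega+2\beta$.*

**Proof.** (a) We have $Y(\zeta)\ge|\zeta-p|/(2\sqrt2)$. Among densities bounded by $\sqrt2/s$, the expectation of $\log|\zeta-p|$ is smallest for the uniform density on the interval of length $s/\sqrt2$ centered at $p$. There it equals $\log(s/(2\sqrt2))-1$. Hence $\mathbb E\log Y\ge\log(s/8)-1\ge\log(s/24)$.

(b) Since $\omega>0$ we have $p>0$. Put $\theta=ap^2/\omega^2\in(0,1]$. For $t\ge0$ define

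$$\Pi(t)=\frac{Y(-tp)^2\,Y(tp)^2}{\omega^4}=(1-\theta+\theta A)(1-\theta+\theta B),$$

where $A=\kappa(-(1+t)p)^2(1+t)^2$ and $B=\kappa((t-1)p)^2(t-1)^2$. Note that $A\ge(1+t)^2$, that $B\ge(1-t)^2$ for $t\le1$, and that $B=(t-1)^2/4$ for $t\ge1$. The symmetry of $\zeta$ gives

$$\mathbb E\log (Y/\omega)=\tfrac14\,\mathbb E\log\Pi(|\zeta|/p). \tag{3}$$

*Case 1: $q\ge p$.* Then $n\ge2$. The numbers $f^i-m$ with $i<n$ sum to zero and one of them is $-q$, so $\hat\omega^2\ge q^2n/(n-1)\ge p^2n/(n-1)$. Thus $\theta\le(n-1)/(2n)$, that is, $1-2\theta\ge1/n$. For $t\le1$,

$$\Pi(t)\ge(1+\theta t^2)^2-4\theta^2t^2\ge1+2\theta(1-2\theta)t^2.$$

For $t>1$, using $\theta\le1/2$,

$$\Pi(t)\ge\big(1+\theta(2t+t^2)\big)(1-\theta)\ge1+\theta t^2/2.$$

In both ranges $\Pi(t)\ge1+\theta t^2/(2n)$, so $\Pi(|\zeta|/p)\ge1+\zeta^2/(4n\omega^2)$. With probability at least $1/2$ we have $|\zeta|\ge s/8$, and then $\zeta^2/(4n\omega^2)\ge\eta^2/(2^{10}n)$. Since $\log(1+x)\ge x/2$ on $[0,1]$, the right-hand side of (3) is at least $\eta^2/(2^{14}n)=2\beta$.

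In the two remaining cases $q<p$. Then $A=4(1+t)^2$. Also $|f^i-m|\le p$ for all $i$, so $\hat\omega^2\le np^2$ and $\theta\ge1/(n+2)$. It suffices to show that (3) is at least $\theta/80$, because $1/(80(n+2))\ge2\beta$.

*Case 2: $q<p$ and $\theta\le0.9$.* For fixed $A$ and $B$, the logarithm of $(1-\theta+\theta A)(1-\theta+\theta B)$ is concave in $\theta$ and vanishes at $\theta=0$. At $\theta=0.9$ the product is at least

$$0.36(1+t)^2+3.24(1+t)^2B.$$

For $t\ge3/4$ the first term exceeds $1.1$. For $t\le3/4$ the second term is at least $3.24(1-t^2)^2$, so the sum is at least $1.36$ on $[0,2/3]$ and at least $1.6$ on $[2/3,3/4]$. Therefore $\log\Pi\ge(\theta/0.9)\log1.1\ge\theta/10$, and (3) is at least $\theta/40$.

*Case 3: $q<p$ and $\theta>0.9$.* Here $q^2\le\hat\omega^2=ap^2(1-\theta)/\theta<p^2/9$. Hence $B=4(1-t)^2$ for $t<2/3$. By the concavity of the logarithm, $\log\Pi\ge\theta\log(AB)\ge2\theta\chi(t)$, where

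$$\chi(t)=\begin{cases}\log\big(4(1-t^2)\big),&0\le t<2/3,\\ \log\big(2(1-t^2)\big),&2/3\le t<1,\\ \log(t^2-1),&t>1.\end{cases}$$

We claim that $I(T)=\int_0^T\chi(t)\,dt\ge T/40$ for all $T>0$. For $T\le2/3$ this follows from $\chi\ge\log(20/9)$. The function $\chi$ is negative only on $(1/\sqrt2,\sqrt2)$, and

$$I(\sqrt2)=\tfrac53\log2+2\log(1+\sqrt2)-2\sqrt2=0.0895\ldots$$

So $I(T)>0.08$ for all $T\ge2/3$, which proves the claim for $T\le3$. For $T\ge3$ we have $I(T)\ge T-2\ge T/3$, because $\chi>1$ on $[2,\infty)$.

The density of $|\zeta|/p$ is nonincreasing, so it is a mixture of uniform densities on intervals $[0,T]$. Thus $\mathbb E\chi(|\zeta|/p)\ge1/40$, and (3) is at least $\theta/80$. □

## 3. The randomly restrained simplex algorithm

### 3.1. The algorithm

The simplex has vertices $\mathbf x^0,\dots,\mathbf x^n$ with values $f^i=f(\mathbf x^i)$. Its *size* $\rho$ is the spread of the vertices. The centroid of the $n$ best vertices is $\mathbf x^{\mathrm{cb}}$. There are two parameters: the relative grid spacing $\eta$ and a cap $\bar h\in(0,\infty]$. A finite cap is used only in Section 3.4.

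**Algorithm 1.** One iteration of the randomly restrained NM algorithm:

1. Order the vertices so that $f^0\le\dots\le f^n$. Ties are broken by any measurable rule that depends only on the past.
2. Set $h=\min(\eta\rho,\bar h)$ and draw a fresh origin $\mathbf z$ uniformly from $[0,h)^n$. Put
$$\mathbf u=\mathbf x^{\mathrm{cb}}-\mathcal R_{\mathbf z,h}(\mathbf x^n),\qquad \mathbf x(\gamma)=\mathbf x^{\mathrm{cb}}+\gamma\mathbf u .$$
The trial points $\mathbf x^{\mathrm r},\mathbf x^{\mathrm e},\mathbf x^{\mathrm{oc}},\mathbf x^{\mathrm{ic}}$ correspond to $\gamma=1,\,2,\,\frac12,\,-\frac12$. Their values $f^{\mathrm r},f^{\mathrm e},f^{\mathrm{oc}},f^{\mathrm{ic}}$ are computed when needed.
3. If $f^{\mathrm r}<f^0$, replace $\mathbf x^n$ by $\mathbf x^{\mathrm e}$ when $f^{\mathrm e}<f^{\mathrm r}$, and by $\mathbf x^{\mathrm r}$ when not.
4. If $f^0\le f^{\mathrm r}<f^{n-1}$, replace $\mathbf x^n$ by $\mathbf x^{\mathrm r}$.
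5. If $f^{n-1}\le f^{\mathrm r}<f^n$ and $f^{\mathrm{oc}}\le f^{\mathrm r}$, replace $\mathbf x^n$ by $\mathbf x^{\mathrm{oc}}$.
6. If $f^{\mathrm r}\ge f^n$ and $f^{\mathrm{ic}}<f^n$, replace $\mathbf x^n$ by $\mathbf x^{\mathrm{ic}}$.
7. If none of steps 3–6 applies, shrink: replace every $\mathbf x^i$ by $(\mathbf x^0+\mathbf x^i)/2$.

Without the operator $\mathcal R_{\mathbf z,h}$ this is the standard NM iteration of [13]. The function is not evaluated at the restrained point, so an iteration costs at most $n+2$ evaluations, as usual. Since $\rho$ is at most $\sqrt{n/2}$ times the diameter of the simplex, the restrainment error is less than $n\eta/2$ times that diameter.

We work in exact arithmetic under the following assumptions.

**A1.** $f$ is differentiable, $\nabla f$ is $L$-Lipschitz with $L>0$, and $f^*=\inf f>-\infty$.

**A2.** $0<\eta\le1/(2\sqrt n)$, and the initial vertices are not all equal.

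In statements about one iteration, probabilities are conditional on the past and a subscript $+$ refers to the next simplex. The symbols $\omega,\hat\omega,m,p,q,Y$ of Section 2 refer to the current values $f^i$. We write

$$\mathbf d=\mathbf x^{\mathrm{cb}}-\mathbf x^n,\qquad \boldsymbol\xi=\mathbf x^n-\mathcal R_{\mathbf z,h}(\mathbf x^n),\qquad \mathbf g=\nabla f(\mathbf x^n),\qquad \zeta=\mathbf g^{\mathrm T}\boldsymbol\xi.$$

Thus $\mathbf u=\mathbf d+\boldsymbol\xi$, and $\|\boldsymbol\xi\|\le\sqrt n\,h/2\le\rho/4$.

**Lemma 7.** *Assume A2. Then $\|\mathbf u\|\le5\rho/3$, and all trial points and all vertices of the next simplex are within $5\rho$ of $\mathbf x^n$. A shrink gives $\rho_+=\rho/2$. Accepting $\mathbf x(\gamma)$ gives*

$$\rho_+^2=\rho^2+a\big(\gamma^2\|\mathbf u\|^2-\|\mathbf d\|^2\big). \tag{4}$$

*In every case $\rho/3\le\rho_+\le3\rho$.*

**Proof.** Let $\hat\rho$ be the spread of the $n$ best vertices. Lemma 5 gives $\rho^2=\hat\rho^2+a\|\mathbf d\|^2$ and (4). Hence $\|\mathbf d\|\le\sqrt2\rho$, $\|\mathbf u\|\le5\rho/3$, and $\|\mathbf x(\gamma)-\mathbf x^n\|=\|\mathbf d+\gamma\mathbf u\|\le5\rho$. Every other vertex of the next simplex lies in the current one.

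The number $(\hat\rho^2+a\|\mathbf u\|^2)^{1/2}$ differs from $\rho$ by at most $\|\boldsymbol\xi\|\le\rho/4$. Since $1/2\le|\gamma|\le2$, accepting $\mathbf x(\gamma)$ gives $3\rho/8\le\rho_+\le5\rho/2$. □

The next lemma compares the true iteration with the model (2).

**Lemma 8.** *Assume A1 and A2. Put $\delta=16L\rho^2$ and $r=\zeta-p$, and let $\mathcal E$ be the event that $r\in[-\delta,4\delta]\cup[-q-\delta,-q)$. Outside $\mathcal E$ there is no shrink and $\omega_++\delta\ge Y(\zeta)$. In every case $\omega_++3\sqrt n\,\delta\ge Y(\zeta)/4$.*

**Proof.** Linearize $f$ at $\mathbf x^n$. The error is at most $L\rho^2$ at the vertices and, by Lemma 7, at most $12.5L\rho^2$ at the trial points. Averaging over the $n$ best vertices gives $|\mathbf g^{\mathrm T}\mathbf d+p|\le L\rho^2$. Consequently, for all four trial points,

$$|f(\mathbf x(\gamma))-m-\gamma r|\le(1+|\gamma|+12.5)L\rho^2\le\delta. \tag{5}$$

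If a trial point $\mathbf y$ is accepted, put $v=f(\mathbf y)-m$. Then $\omega_+^2=\hat\omega^2+av^2$, and (5) gives $|v|\ge|r|/2-\delta$. We also obtain the following from (5).

- If $r<-\delta$, then $f^{\mathrm r}<m\le f^{n-1}$. Step 3 or 4 accepts a point with $f(\mathbf y)\le f^{\mathrm r}$, so $|v|\ge|r|-\delta$.
- If $r<-q-\delta$, then $f^{\mathrm r}<f^0$. Step 3 accepts a point with $f(\mathbf y)\le f^{\mathrm e}$, so $|v|\ge2|r|-\delta$.
- If $r>4\delta$, then $f^{\mathrm{oc}}\le m+r/2+\delta\le m+r-\delta\le f^{\mathrm r}$ and $f^{\mathrm{ic}}\le m-r/2+\delta<f^n$. So there is no shrink.

Outside $\mathcal E$ a point is therefore accepted and $|v|\ge\kappa(r)|r|-\delta$. The triangle inequality in $\mathbb R^2$ gives $\omega_+\ge Y-\delta$. Whenever a point is accepted we have $|v|\ge\kappa(r)|r|/4-\delta$, so $\omega_+\ge Y/4-\delta$.

A shrink requires $-\delta\le r\le4\delta$, and then $Y\le\omega+8\delta$. By A1,

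$$\Big|f\Big(\frac{\mathbf x^0+\mathbf x^i}2\Big)-\frac{f^0+f^i}2\Big|\le\frac L8\|\mathbf x^i-\mathbf x^0\|^2\le\frac{L\rho^2}4. \tag{6}$$

Hence $\omega_+\ge\omega/2-\sqrt nL\rho^2/4\ge Y/4-3\sqrt n\,\delta$. □

### 3.2. A bound on the number of iterations

Define the constants

$$\beta=\frac{\eta^2}{2^{15}n},\qquad \lambda=\frac{\beta\eta}{100},\qquad H=\frac1\beta\log\frac{81}\lambda .$$

The analysis uses a gradient tolerance $\varepsilon>0$ and a length $\ell>0$. Neither appears in the algorithm. We require the following.

**A3.** $\ell\le\ell_\varepsilon:=\lambda\varepsilon/(500\sqrt n\,L)$ and $6\eta\ell\le\bar h$.

For an ordered simplex put

$$G=\max(\varepsilon,\|\mathbf g\|),\qquad W=\frac\omega G+\frac{\lambda\rho^2}\ell .$$

The first term of $W$ measures the thickness of the simplex across the level sets of $f$. The second term absorbs the effects of curvature.

**Lemma 9.** *Assume A1–A3.*

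*(a) If $\rho\le6\ell$, then $\omega\le2G\rho$ and $W\le3\rho$.*

*(b) If $\rho\le6\ell$ and $\|\mathbf g\|\ge\varepsilon$, then $\mathbb P(\mathcal E)\le2\lambda/\eta$.*

*(c) If $\rho\le\ell$ and $\|\mathbf g\|\ge\varepsilon$, then $\mathbb E\log W_+\ge\log W+\beta$.*

**Proof.** (a) Linearization at $\mathbf x^n$ gives $\omega\le\|\mathbf g\|\rho+\sqrt nL\rho^2$, and A3 gives $\sqrt nL\rho\le\varepsilon\le G$. Also $\lambda\rho^2/\ell\le6\lambda\rho\le\rho$.

(b) Here $h=\eta\rho$ and $G=\|\mathbf g\|$, so Lemma 2 applies with $s=G\eta\rho$. The event $\mathcal E$ confines $\zeta$ to a set of length at most $6\delta$. Thus

$$\mathbb P(\mathcal E)\le\frac{6\sqrt2\,\delta}s\le\frac{576\sqrt2\,L\ell}{\varepsilon\eta}\le\frac{2\lambda}\eta.$$

(c) By Lemma 7 and A3,

$$G_+\le G+5L\rho\le(1+\lambda)G,\qquad \frac{G\lambda\rho_+^2}\ell\ge\frac{500}9\sqrt nL\rho^2\ge3\sqrt n\,\delta.$$

It follows that $(1+\lambda)GW_+\ge\omega_++3\sqrt n\,\delta$. Lemma 8 and part (b) give

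$$\mathbb E\log(GW_+)\ge\mathbb E\log Y-\lambda-\frac{2\lambda}\eta\log4\ge\mathbb E\log Y-\frac{4\lambda}\eta. \tag{7}$$

If $GW\le s/48$, Lemma 6(a) gives $\mathbb E\log Y\ge\log(GW)+\log2$.

If $GW>s/48$, then $G\lambda\rho^2/\ell\le\lambda s/\eta<(48\lambda/\eta)GW$. Hence $\omega\ge(1-48\lambda/\eta)GW>0$ and $\log\omega\ge\log(GW)-96\lambda/\eta$. Part (a) gives $\omega\le2s/\eta$, so Lemma 6(b) applies.

In both cases $\mathbb E\log Y\ge\log(GW)+2\beta-96\lambda/\eta$. Substitute this in (7) and use $100\lambda/\eta=\beta$. □

Our potential function is

$$\Psi=\frac1\beta\log^+\frac{9\ell}W+2H\log_2^+\frac\rho{3\ell}. \tag{8}$$

Since $W\ge\lambda\rho^2/\ell$ and $H\ge2/\beta$, it satisfies

$$0\le\Psi\le H\big(1+3|\log(\rho/\ell)|\big) \tag{9}$$

for a simplex of any shape.

**Definition 10.** Let $w=\varepsilon\eta\ell/(256\sqrt n)$. An iteration is *productive* if it accepts a trial point $\mathbf y$ with $f(\mathbf y)\le f^n-w$ or with $\|\nabla f(\mathbf y)\|<\varepsilon$.

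The following theorem reduces the complexity analysis to counting productive iterations. It does not require convexity.

**Theorem 11.** *Assume A1–A3. Let $\tau$ be a stopping time such that $\|\nabla f(\mathbf x^n_k)\|\ge\varepsilon$ for all $k<\tau$. Let $N$ be the number of productive iterations among $k=0,\dots,\tau-1$. Then, with $\Psi_\infty=0$,*

$$\mathbb E\tau+\mathbb E\Psi_\tau\le\Psi_0+6H\,\mathbb EN .$$

**Proof.** We show that whenever $\|\mathbf g\|\ge\varepsilon$,

$$\mathbb E\Psi_+\le\Psi-1+6H\,\mathbb P(\text{the iteration is productive}). \tag{10}$$

Suppose first that $\rho<\ell$. Then $\rho_+<3\ell$, so the second term of (8) vanishes before and after the iteration. By Lemma 9(a), both $W$ and $W_+$ are at most $9\ell$. So Lemma 9(c) gives $\mathbb E\Psi_+\le\Psi-1$.

Now suppose that $\rho\ge\ell$. Then $W_+\ge\lambda\rho_+^2/\ell\ge\lambda\ell/9$, so the first term of (8) increases by at most $H$. The second term increases by at most $2H\log_23<4H$. Thus $\Psi_+-\Psi\le5H$ in every case. If $\rho\ge6\ell$ and the simplex shrinks, the second term drops by $2H$ and $\Psi_+-\Psi\le-H$.

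Since $h\ge\eta\ell$, each trial point is uniformly distributed on a cube with side at least $b=\eta\ell/2$. By A2 and A3 we have $b\le\varepsilon/(4nL)$. Lemma 3 therefore gives, for each trial point and every interval $J$ fixed before $\mathbf z$ is drawn,

$$\mathbb P\big(f(\mathbf x(\gamma))\in J,\ \|\nabla f(\mathbf x(\gamma))\|\ge\varepsilon\big)\le\frac{|J|}{64w}. \tag{11}$$

Every accepted point has value below $f^n$. Taking $J=(f^n-w,f^n]$ and summing over the four trial points, we see that an unproductive acceptance has probability at most $1/16$. If $\rho<6\ell$, a shrink has probability at most $2\lambda/\eta\le1/16$ by Lemmas 8 and 9(b).

With probability at least $7/8$, therefore, the iteration is either productive or a shrink with $\rho\ge6\ell$. On this event

$$\Psi_+-\Psi-6H\cdot\mathbf 1_{\text{productive}}\le-H,$$

and otherwise the left-hand side is at most $5H$. Its expectation is at most $-H/4\le-1$. This proves (10).

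Sum (10) over $k<\min(\tau,j)$. For fixed $j$ all terms are bounded, by (9) and Lemma 7. Let $j\to\infty$, using monotone convergence for $\tau$ and $N$ and Fatou's lemma for $\Psi$. □

### 3.3. Quasiconvex and convex functions

Let $\Delta_k=\frac1{n+1}\sum_if^i_k-f^*$ be the mean error at the vertices, and put

$$K=n^4\eta^{-6}\log(n/\eta).$$

Note that $H\le Cn\eta^{-2}\log(n/\eta)$. In this section $\bar h=\infty$, so the algorithm uses no information about $f$ or about the required accuracy. We take $\ell=\ell_\varepsilon$. The definitions and (9) then give

$$w=\frac{\lambda\eta\,\varepsilon^2}{128000\,nL},\qquad \frac{(n+1)H}w\le\frac{CKL}{\varepsilon^2},\qquad H+\Psi_0\le CK\Big(1+\Big|\log\frac{L\rho_0}\varepsilon\Big|\Big). \tag{12}$$

If $f$ is quasiconvex, then $f((\mathbf x^0+\mathbf x^i)/2)\le f^i$, so a shrink raises no vertex value. Consequently $\Delta_k$ and $f^n_k$ are nonincreasing.

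**Theorem 12.** *Assume A1 and A2, let $\bar h=\infty$, and let $f$ be quasiconvex. For $\varepsilon>0$ let $\tau$ be the first iteration at which some vertex satisfies $\|\nabla f\|<\varepsilon$. Then*

$$\mathbb E\tau\le CK\Big(1+\frac{L\Delta_0}{\varepsilon^2}+\Big|\log\frac{L\rho_0}\varepsilon\Big|\Big).$$

**Proof.** A productive iteration before $\tau$ either lowers the sum of the vertex values by at least $w$ or is the last iteration before $\tau$. Hence $N\le1+(n+1)\Delta_0/w$. Apply Theorem 11 and (12). □

We come to the main result.

**Theorem 13.** *Assume A1 and A2, let $\bar h=\infty$, and let $f$ be convex. For $0<\varepsilon<\Delta_0$ let $T$ be the first iteration with $\Delta_T\le\varepsilon$.*

*(a) If every point with $f(\mathbf x)\le f^n_0$ is within distance $R$ of a minimizer, then*

$$\mathbb ET\le CK\Big(\frac{LR^2}\varepsilon+\Big|\log\frac{LR\rho_0}{\Delta_0}\Big|\Big).$$

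*(b) If $f$ is $\mu$-strongly convex, then*

$$\mathbb ET\le CK\Big(\frac L\mu\log\frac{2\Delta_0}\varepsilon+\Big|\log\frac{L\rho_0}{\sqrt{\mu\Delta_0}}\Big|\Big).$$

**Proof.** Put $t_j=2^{-j}\Delta_0$ and let $\tau_j$ be the first iteration with $\Delta_k\le t_j$. Define $\varepsilon_j=t_j/(2R)$ in case (a) and $\varepsilon_j=\sqrt{\mu t_j}$ in case (b). On the initial level set we have $f-f^*\le R\|\nabla f\|$ in case (a) and $2\mu(f-f^*)\le\|\nabla f\|^2$ in case (b). In both cases

$$f(\mathbf x)\le f^n_0\ \text{ and }\ f(\mathbf x)-f^*\ge t_j/2\quad\Longrightarrow\quad\|\nabla f(\mathbf x)\|\ge\varepsilon_j. \tag{13}$$

Let $w_j$ and $\Psi^{(j)}$ be the quantities $w$ and $\Psi$ for the tolerance $\varepsilon_j$ and the length $\ell_{\varepsilon_j}$. We have $\varepsilon_j^2\le Lt_j$, because $\Delta_0\le LR^2/2$ in case (a) and $\mu\le L$ in case (b). Hence $w_j\le t_j/2$.

Consider an iteration with $\tau_{j-1}\le k<\tau_j$. Then $f^n-f^*>t_j$, so $\|\mathbf g\|\ge\varepsilon_j$ by (13). If an accepted point has $\|\nabla f(\mathbf y)\|<\varepsilon_j$, then (13) gives $f(\mathbf y)-f^*<t_j/2$, and so $f(\mathbf y)<f^n-w_j$. Every productive iteration in this range thus lowers the sum of the values by at least $w_j$. There are at most $(n+1)t_{j-1}/w_j$ of them.

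Apply Theorem 11 conditionally on the history up to $\tau_{j-1}$. By induction all $\tau_j$ are almost surely finite, and

$$\mathbb E(\tau_j-\tau_{j-1})+\mathbb E\Psi^{(j)}_{\tau_j}\le\mathbb E\Psi^{(j)}_{\tau_{j-1}}+12(n+1)H\,\frac{t_j}{w_j}. \tag{14}$$

Passing from $j$ to $j+1$ multiplies the tolerance and the length by a factor in $[1/2,1]$. This cannot decrease $W$, so it cannot increase the first term of (8). It increases the second term by at most $2H$. Hence $\Psi^{(j+1)}\le\Psi^{(j)}+2H$ for every simplex.

Let $j_*=\lceil\log_2(\Delta_0/\varepsilon)\rceil$, so that $T\le\tau_{j_*}$. Summing (14) and using $t_j\ge w_j$ and (12), we obtain

$$\mathbb ET\le CK\Big(1+\Big|\log\frac{L\rho_0}{\varepsilon_1}\Big|+\sum_{j=1}^{j_*}\frac{Lt_j}{\varepsilon_j^2}\Big).$$

In case (a) the sum is $\sum_j4LR^2/t_j\le16LR^2/\varepsilon$. In case (b) it is $j_*L/\mu$. Substituting the value of $\varepsilon_1$ gives the two bounds. □

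In particular $\Delta_k\to0$ almost surely in both cases, and in case (b) all vertices converge to the minimizer. The algorithm uses only comparisons, so it produces the same simplices when $f$ is composed with any strictly increasing function.

### 3.4. Nonconvex functions

Without quasiconvexity a shrink can raise the values at the vertices. We charge this rise to the loss of size. The cap $\bar h$ keeps the restrainment errors from restoring that size too quickly.

**Theorem 14.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Assume A1 and A2, and suppose that $\{\mathbf x:f(\mathbf x)\le f^n_0\}$ has finite diameter $R$. Let $0<\varepsilon\le LR$ and $0<\bar h\le c_0\varepsilon/(KL)$. Then the first iteration $\tau$ at which some vertex satisfies $\|\nabla f\|<\varepsilon$ obeys*

$$\mathbb E\tau\le C\Big(\frac{KLR^2}{\varepsilon\bar h}\Big)^3+CK\Big|\log\frac{\rho_0}{\bar h}\Big|.$$

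*For $\bar h=c_0\varepsilon/(KL)$ the first term is $O\big((KLR/\varepsilon)^6\big)$.*

**Proof.** Take $\ell=\bar h/(6\eta)$, so that $w=\varepsilon\bar h/(1536\sqrt n)$. If $c_0$ is small enough, then A3 holds and

$$\frac{60\,nHL\ell^2}{w}=\frac{2560\,n^{3/2}HL\bar h}{\varepsilon\eta^2}\le Cc_0\le\frac14. \tag{15}$$

The level set is compact and contains a minimizer. Hence every initial vertex has $f^i_0-f^*\le LR^2/2$. Define

$$Q=\sum_i(f^i-f^*)+nL\rho^2\ge0,$$

and note that $Q_0\le3n^2LR^2$.

For one iteration let $V=f^n-f(\mathbf y)$ if a point $\mathbf y$ is accepted, and let $V=0$ for a shrink. Put $X=anL(\|\mathbf u\|^2-\|\mathbf d\|^2)$. We claim that

$$V+Q_+-Q\le X+3nL\|\mathbf u\|^2\,\mathbf 1_{\{\mathbf x^{\mathrm e}\text{ is accepted}\}}. \tag{16}$$

For an accepted point this follows from (4). A shrink raises the sum of the values by at most $nL\rho^2/4$, by (6), and lowers $nL\rho^2$ by $3nL\rho^2/4$. Thus $Q_+-Q\le-nL\rho^2/2$. On the other hand $X\ge-2anL\|\mathbf d\|\|\boldsymbol\xi\|\ge-nL\rho^2/2$, because $a\|\mathbf d\|\le\rho$. This proves (16).

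Since $\boldsymbol\xi$ has mean zero, $\mathbb EX=an^2Lh^2/12\le nL\ell^2$. If $\rho<\ell$, the last term of (16) is at most $9nL\ell^2$ by Lemma 7. If $\mathbf x^{\mathrm e}$ is accepted, then $f^{\mathrm e}<f^{\mathrm r}<f^0$. The best value never increases, so both points lie in the initial level set and $\|\mathbf u\|=\|\mathbf x^{\mathrm e}-\mathbf x^{\mathrm r}\|\le R$.

Fix an integer $j$ and let $t=\min(\tau,j)$. Let $M$ be the number of iterations $k<t$ with $\rho_k\ge\ell$ in which $\mathbf x^{\mathrm e}$ is accepted. The number $N$ of productive iterations before $t$ is at most $1+\sum_{k<t}V_k/w$. Summing (16) gives

$$\mathbb EN\le1+\frac1w\big(Q_0+10nL\ell^2\,\mathbb Et+3nLR^2\,\mathbb EM\big). \tag{17}$$

To bound $M$, fix $w'>0$. At most $LR^2/(2w')$ expansions lower the best value by $w'$ or more. At most one expansion before $t$ accepts a point with $\|\nabla f\|<\varepsilon$. Any other expansion counted by $M$ has $f^{\mathrm e}\in(f^0-w',f^0)$ and $\|\nabla f(\mathbf x^{\mathrm e})\|\ge\varepsilon$. By (11) this has probability at most $w'/(64w)$ in each iteration. Therefore

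$$\mathbb EM\le\frac{LR^2}{2w'}+1+\frac{w'}{64w}\,\mathbb Et. \tag{18}$$

Put $\Gamma=18nHLR^2/w$ and choose $w'=16w/\Gamma$. Insert (17) and (18) in Theorem 11. By (15) and the choice of $w'$, the coefficient of $\mathbb Et$ on the right-hand side is at most $1/2$. Hence

$$\tfrac12\,\mathbb Et\le\Psi_0+6H+\frac{6HQ_0}w+\Gamma+\frac{\Gamma^2LR^2}{32w}.$$

Let $\Theta=KLR^2/(\varepsilon\bar h)$. Then $\Theta\ge K^2$, and both $\Gamma$ and $LR^2/w$ are at most $C\Theta$. Also $6HQ_0/w\le n\Gamma\le C\Theta^2$. By (9), $\Psi_0+6H\le CK(1+|\log(\rho_0/\bar h)|)$. Letting $j\to\infty$ completes the proof. □

### 3.5. A deterministic grid origin

The algorithm of [4] places the origin of each refined grid at the best vertex. The following example shows that this choice cannot replace the random origin in Algorithm 1. The function belongs to McKinnon's family [14]:

$$f(x,y)=\begin{cases}x^2+y+y^2,&x\ge0,\\ 200x^2+y+y^2,&x<0.\end{cases} \tag{19}$$

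It is strongly convex with Lipschitz gradient, and $\nabla f(0,0)=(0,1)$.

**Proposition 15.** *Let $n=2$, $0<\eta\le1/50$ and $\bar h=\infty$, and take $\mathbf z=\mathbf x^0$ in step 2 of Algorithm 1. Let the initial vertices be $(0,0)$, $(x^{(1)},y^{(1)})$ and $(x^{(2)},y^{(2)})$, where*

$$0<x^{(2)}\le1,\qquad 0.8\le x^{(1)}/x^{(2)}\le0.9,\qquad |y^{(i)}|\le\tfrac\eta4\,(x^{(i)})^2. \tag{20}$$

*Then on the function (19) all vertices converge to the nonstationary point $(0,0)$.*

**Proof.** Write $b=x^{(2)}$. The value at the $i$th nonzero vertex lies between $0.99(x^{(i)})^2$ and $1.01(x^{(i)})^2$, so the vertices are ordered as listed. Direct calculation gives $b/\sqrt2\le\rho\le b$. Hence $|y^{(2)}|<h/2\le0.01b$, and the worst vertex is restrained to $(\tilde b,0)$ with $|\tilde b-b|\le0.01b$.

The reflection point is $(x^{(1)}-\tilde b,\,y^{(1)})$. Its first coordinate is at most $-0.09b$, so $f^{\mathrm r}\ge1.6b^2>f^n$. The inner contraction point is

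$$(x',y')=\big(x^{(1)}/4+\tilde b/2,\ y^{(1)}/4\big).$$

It satisfies $0.8\le x'/x^{(1)}\le0.9$ and $|y'|\le\eta(x')^2/4$. Its value is at most $1.01(x')^2<f^n$, so it is accepted. The new simplex again satisfies (20), with $b$ replaced by $x^{(1)}\le0.9b$. The claim follows by induction. □

## 4. Conclusion

Grid restrainment with a random origin is by itself enough to make the NM algorithm converge on the convex functions of Theorem 13. The expected number of iterations is polynomial in the dimension and in the inverse of the relative grid spacing. On strongly convex functions with Lipschitz gradient it is proportional to the condition number and to the number of digits required, apart from a logarithmic term for the initial size. The reshape and the poll of the earlier grid-based variants are not needed, and the result holds however small the perturbation is relative to the simplex.

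The theorems do not cover the unperturbed algorithm, for which they are false [14]. The factor $K$ and the absolute constants are large, and we have not tried to optimize them or tested the method numerically. The bounds credit the algorithm only with progress on the scale of the perturbation, so they do not capture any gain from the adaptation of the simplex to the function. For nonconvex functions we do not know whether the cap on the grid spacing can be removed, or whether the order $\varepsilon^{-6}$ can be lowered to $\varepsilon^{-2}$.

## References

[1] Y. Akimoto, A. Auger, T. Glasmachers, Drift theory in continuous search spaces: Expected hitting time of the (1+1)-ES with 1/5 success rule, in: Proc. GECCO 2018, ACM, 2018, pp. 801–808.

[2] K. Ball, Cube slicing in $\mathbb R^n$, Proc. Amer. Math. Soc. 97 (1986) 465–473.

[3] Á. Bűrmen, J. Puhan, T. Tuma, Grid restrained Nelder–Mead algorithm, Comput. Optim. Appl. 34 (2006) 359–375.

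[4] Á. Bűrmen, T. Tuma, Unconstrained derivative-free optimization by successive approximation, J. Comput. Appl. Math. 223 (2009) 62–74.

[5] L. Cao, W. Hu, J. Wang, Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization, arXiv:2508.16561, 2025.

[6] D. Cortild, C. Cartis, From worst-case to smoothed complexity in continuous optimization, arXiv:2611.14282, 2026.

[7] M. Dodangeh, L.N. Vicente, Worst case complexity of direct search under convexity, Math. Program. 155 (2016) 307–332.

[8] I. Fajfar, Á. Bűrmen, J. Puhan, The Nelder–Mead simplex algorithm with perturbed centroid for high-dimensional function optimization, Optim. Lett. 13 (2019) 1011–1025.

[9] A. Galántai, Convergence of the Nelder–Mead method, Numer. Algorithms 90 (2022) 1043–1072.

[10] R.M. Gray, T.G. Stockham, Dithered quantizers, IEEE Trans. Inform. Theory 39 (1993) 805–812.

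[11] C.T. Kelley, Detection and remediation of stagnation in the Nelder–Mead algorithm using a sufficient decrease condition, SIAM J. Optim. 10 (1999) 43–55.

[12] J.C. Lagarias, B. Poonen, M.H. Wright, Convergence of the restricted Nelder–Mead algorithm in two dimensions, SIAM J. Optim. 22 (2012) 501–532.

[13] J.C. Lagarias, J.A. Reeds, M.H. Wright, P.E. Wright, Convergence properties of the Nelder–Mead simplex method in low dimensions, SIAM J. Optim. 9 (1998) 112–147.

[14] K.I.M. McKinnon, Convergence of the Nelder–Mead simplex method to a nonstationary point, SIAM J. Optim. 9 (1998) 148–158.

[15] J.A. Nelder, R. Mead, A simplex method for function minimization, Comput. J. 7 (1965) 308–313.

[16] C.J. Price, I.D. Coope, D. Byatt, A convergent variant of the Nelder–Mead algorithm, J. Optim. Theory Appl. 113 (2002) 5–19.

[17] D.A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385–463.

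[18] P. Tseng, Fortified-descent simplicial search method: A general approach, SIAM J. Optim. 10 (1999) 269–288.

[19] L.N. Vicente, Worst case complexity of direct search, EURO J. Comput. Optim. 1 (2013) 143–153.
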